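# The Price of Certifying Stationarity with Adversarially Inexact Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliably one can find a nearly stationary point of a Lipschitz, $\rho$-weakly convex function using only subgradients with adversarial error $\delta$. Li, Wright, and Diakonikolas reduce outlier-robust weakly convex optimization to this problem. Suppose the output must lie near a point with a subgradient of norm at most $t\delta$. Up to arbitrarily small slack, we show that the best worst-case success probability is $\sqrt{1-t^{-2}}$ for $1\le t\le\sqrt2$ and $t/2$ for $\sqrt2\le t\le2$. A dimension-free number of queries attains this curve, and no number of queries improves it for unconstrained problems in the plane. On $d$-dimensional balls of suitable radius $O(d^3)$, improving it requires $e^{\Omega(d)}$ queries, although $e^{O(d\log d)}$ queries give certain success for every $t>1$. For the gradient of the Moreau envelope with parameter $\lambda<1/\rho$, we prove that the known error floor $\delta/(1-\lambda\rho)$ for the best iterate is exactly optimal among methods making subexponentially many queries. No such method attains this floor with a single output at arbitrarily high confidence.

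**Keywords.** Data contamination; Inexact oracle; Lower bounds; Weakly convex optimization.

## 1. Introduction

A standard way to optimize with contaminated data is to pass a robust estimate of the subgradient to a first-order method. The estimation error may be adversarial, so repetition does not remove it. For nonconvex objectives, the method may then visit a good point without being able to recognize it.

We consider problems of the form
$$\min_{x\in\mathcal C}f(x),\tag{1.1}$$
where $\mathcal C\subset\mathbb R^d$ is a known closed convex set and $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz and $\rho$-weakly convex, with $\rho>0$. We are given $x_0\in\mathcal C$ with $f(x_0)-\inf_{\mathcal C}f\le\Delta$. We write $\bar f=f+\iota_{\mathcal C}$, where $\iota_{\mathcal C}$ is the convex indicator of $\mathcal C$.

**Definition 1.1** (Inexact Oracle Model)**.** An algorithm knows $L,\rho,\Delta$ and an error level $\delta>0$, and may be randomized. Its only access to $f$ is through queries $x\in\mathcal C$, each answered by a vector $\tilde g(x)$ with $\operatorname{dist}(\tilde g(x),\partial f(x))\le\delta$.

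Li, Wright, and Diakonikolas [10] implement this oracle with $\delta=O(\sigma\sqrt\varepsilon)$ when an $\varepsilon$-fraction of the data is corrupted and the stochastic subgradients have covariance at most $\sigma^2I$. They measure stationarity by the gradient of the Moreau envelope $\bar f_\lambda$. Throughout, we assume $0<\lambda\rho<1$ and write
$$\mu=1/\lambda,\qquad \kappa=1/(1-\lambda\rho),\qquad M=L+\delta .$$
They show that *some* iterate of the subgradient method has $\|\nabla\bar f_\lambda\|\le\kappa\delta+o(1)$ [10, Corollary 3.3]. They then identify an iterate with error $O(\delta)$ by post-processing, using $\tilde O(\mu\Delta M^4/\delta^6)$ queries [10, Corollary 3.4].

We ask how far these two results can be improved. We show that identifying a good point is strictly harder than visiting one, and we determine the trade-off between accuracy and confidence.

### 1.1. Overview of Results.

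Call $x$ *$(r,\eta)$-stationary* if some $y\in\mathcal C$ satisfies $\|y-x\|\le r$ and $\operatorname{dist}(0,\partial\bar f(y))\le\eta$. This is the property that a small Moreau gradient guarantees. Define the continuous, nondecreasing function
$$p(t)=\begin{cases}0,& t\le1,\\ \sqrt{1-t^{-2}},&1\le t\le\sqrt2,\\ t/2,&\sqrt2\le t\le2,\\ 1,&t\ge2.\end{cases}$$

**The Optimal Success Probability.** For every $r>0$, we find an $(r,\eta)$-stationary point with probability at least $p(\eta/\delta)$ minus an arbitrarily small slack. The number of queries is polynomial and independent of $d$ (Corollary 3.1). No algorithm exceeds $p(\eta/\delta)$ in the worst case, even for smooth functions on $\mathbb R^2$ and with unlimited queries (Theorem 4.1). Thus the threshold for a positive success probability is $\delta$, while the threshold for certainty is $2\delta$. At $\eta=1.5\delta$, for example, the optimal probability is $3/4$, and neither restarts nor validation can raise it.

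**An Exponential Barrier on Compact Sets.** If $\mathcal C$ is compact, exhaustive querying attains every $\eta>\delta$ with certainty (Proposition 3.1). However, on balls of suitable radius $O(d^3)$, exceeding $p(\eta/\delta)$ by any constant requires $e^{\Omega(d)}$ queries (Theorem 4.2). The reason is that an algorithm which beats the curve also finds Brouwer fixed points.

**A Fixed Moreau Parameter.** With subexponentially many queries, one cannot even list points so that one of them has Moreau gradient norm at most a fixed $\eta<\kappa\delta$ (Theorem 4.3). The floor in [10, Corollary 3.3] is therefore exact. On compact sets, exhaustive querying approaches $4\delta$ for every $\kappa$, so the gap is unbounded as $\lambda\rho\to1$.

For a single output at arbitrarily high confidence on general $\mathcal C$, the floor for subexponential methods lies between $c(\kappa)\delta$ and $(1+\kappa)\delta$, where
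$$c(\kappa)=\begin{cases}2,&\kappa\le\sqrt2,\\ \kappa^2/\sqrt{\kappa^2-1},&\kappa\ge\sqrt2.\end{cases}$$
Note that $c(\kappa)>\kappa$. We do not determine this floor exactly. The upper bound allows an output outside $\mathcal C$; with a feasible output we approach $2\kappa\delta$. For fixed relative slack, both upper bounds use $O((1+\mu\Delta/\delta^2)M^2/\delta^2)$ queries. This removes a factor $M^2/\delta^2$ from the leading term of [10, Corollary 3.4].

### 1.2. Further Related Work.

**Inexact Oracles:** Bounded gradient errors are a classical subject [4, 12]. Gösgens and Van Parys [6] give nearly matching bounds on the optimality gap for nonsmooth convex functions. Stopping rules based on the norm of an inexact gradient appear in [13]. The order $\delta$ of the error is known to be necessary; see [10]. We are not aware of an earlier determination of the optimal success probability.

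**Output Selection:** Ghadimi and Lan [5] return a random iterate and amplify confidence by validation with unbiased gradients. Davis and Drusvyatskiy [2] analyze a random iterate for weakly convex functions. Our two-loop scheme follows the proximally guided method of Davis and Grimmer [3], and estimating the Moreau gradient from inexact subgradients is the idea of [10]. The main new algorithmic ingredient is the output distribution. For exact oracles, lower bounds with fourth-power dependence on the inverse accuracy are proved in [9].

**Lower Bound Techniques:** We use the fixed-point lower bound of Hirsch, Papadimitriou, and Vavasis [7], in the randomized form due to Babichenko [1]. Our oscillating functions are laminates, a standard construction in the calculus of variations [11]. Hiding negative curvature in a random direction follows Jin, Liu, Ge, and Jordan [8], who study second-order stationarity with inexact function values.

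## 2. Preliminaries

Unmarked norms are Euclidean or operator norms, and $B_R$ is the closed ball of radius $R$ about the origin.

### 2.1. The Moreau Envelope.

Weak convexity means that $f+\frac\rho2\|\cdot\|^2$ is convex. On $\mathcal C$ we have $\partial\bar f=\partial f+N_{\mathcal C}$, where $N_{\mathcal C}$ is the normal cone. The Moreau envelope is
$$\bar f_\lambda(x)=\min_{y\in\mathcal C}\Big\{f(y)+\frac\mu2\|y-x\|^2\Big\},$$
and $P_\lambda(x)$ denotes the minimizer. The following properties are standard; see [2].

**Fact 2.1.**

(a) *We have $y=P_\lambda(x)$ if and only if $\mu(x-y)\in\partial\bar f(y)$, and $\nabla\bar f_\lambda(x)=\mu(x-P_\lambda(x))$. In particular, $\|\nabla\bar f_\lambda(x)\|\le\eta$ implies that $x$ is $(\lambda\eta,\eta)$-stationary.*

(b) *The map $P_\lambda$ is $\kappa$-Lipschitz, and $\|x-P_\lambda(x)\|\le\lambda L$ for $x\in\mathcal C$.*

(c) *For all $x,x'$, we have $\bar f_\lambda(x')\le\bar f_\lambda(x)+\langle\nabla\bar f_\lambda(x),x'-x\rangle+\frac\mu2\|x'-x\|^2$. Also, $\bar f_\lambda(x_0)-\inf\bar f_\lambda\le\Delta$.*

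### 2.2. Fixed Points.

**Fact 2.2** (Query Complexity of Fixed Points [1])**.** *There are absolute constants $\Lambda\ge1$ and $c_0,c_1\in(0,1)$ such that the following holds for every $\tau>0$ and all sufficiently large $d$. Consider a randomized algorithm that evaluates an unknown map $h:[0,1]^d\to[0,1]^d$ at most $e^{c_1d}$ times and outputs $z\in[0,1]^d$. Then there is a map $h$, $\Lambda$-Lipschitz in $\ell_\infty$, for which $\Pr[\|h(z)-z\|_\infty\le c_0]\le\tau$.*

### 2.3. The Function $p$.

The curve $p$ comes from an extremal problem: how often can a mean-zero random vector have norm at least $t$, if it lies in a unit ball with an arbitrary center? Part (a) below drives the algorithm, and part (b) describes the extremal configuration.

**Lemma 2.1.** *Let $1\le t<2$ and $p=p(t)$.*

(a) *For every $s\in[t-1,1]$, we have $2s(1-s)\le(1-p)\big(t^2-(1-s)^2\big)$.*

(b) *If $t>1$, there are $s\in(0,1)$, $a>0$, and $b\ge0$ with*
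$$a^2+b^2=t^2,\qquad(a-s)^2+b^2=1,\qquad(1-p)a=p(1-s).$$

*Proof.* For (a), put $u=1-s\in[0,2-t]$. The right side minus the left side is $(1+p)u^2-2u+(1-p)t^2$. If $t\le\sqrt2$, then $t^2=1/(1-p^2)$, and this expression equals $(1+p)\big(u-\frac1{1+p}\big)^2$. If $t\ge\sqrt2$, it equals
$$\tfrac12(2-t-u)\big(t^2-(2+t)u\big),$$
which is nonnegative because $(2+t)u\le4-t^2\le t^2$.

For (b), take $(s,a,b)=(t-1,t,0)$ if $t\ge\sqrt2$. Otherwise take $s=p/(1+p)$, $a=pt^2$, and $b=t\sqrt{2-t^2}$. The identities then follow from $a^2=t^4-t^2$, $s(2a-s)=t^2-1$, and $(1-p)a=p/(1+p)$. □

## 3. Algorithms with Optimal Confidence

In this section, $\tau\in(0,1/10]$ is a relative slack.

### 3.1. Estimating the Moreau Gradient.

**Lemma 3.1.** *Given $x\in\mathcal C$, one can deterministically compute, with $T=\lceil8M^2/(\tau\delta^2)\rceil$ queries, a point $y\in\mathcal C$ such that*
$$\|\mu(x-y)-\nabla\bar f_\lambda(x)\|\le(1+\tau)\kappa\delta .$$

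*Proof.* Let $\alpha=\mu-\rho=\mu/\kappa$ and $\beta_j=2/(\alpha(j+2\kappa))\le\lambda$. Starting from $y_0=x$, iterate
$$y_{j+1}=\operatorname{Proj}_{\mathcal C}\big(y_j-\beta_j[\tilde g(y_j)+\mu(y_j-x)]\big).$$
Since $\|y_{j+1}-x\|\le(1-\beta_j\mu)\|y_j-x\|+\beta_jM$, we have $\|y_j-x\|\le\lambda M$ for all $j$. The vector in square brackets therefore has norm at most $2M$.

Put $D_j=\|y_j-P_\lambda(x)\|$. The proximal objective is $\alpha$-strongly convex, so
$$D_{j+1}^2\le D_j^2-2\beta_j(\alpha D_j^2-\delta D_j)+4\beta_j^2M^2 .$$
Set $E_j=\alpha^2D_j^2-\delta^2$ and $n=j+2\kappa\ge2$. Using $2\delta D_j\le\alpha D_j^2+\delta^2/\alpha$, we obtain
$$E_{j+1}\le(1-2/n)E_j+16M^2/n^2 .$$
By Fact 2.1(b), $E_0\le L^2/\kappa^2$. Since $(n-1)/n^2\le1/(n+1)$, induction gives $E_j\le16M^2/(j+2\kappa)$. Hence $E_T\le2\tau\delta^2$ and $\mu D_T\le(1+\tau)\kappa\delta$. Return $y_T$. □

### 3.2. Selecting the Output.

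We run gradient descent on the envelope. If no estimate is small enough to certify its iterate, we sample an iterate with weights that depend on the observed norms. Define
$$\bar\delta=\frac{1+\tau}{1-\tau}\,\kappa\delta,\qquad K=\Big\lfloor\frac{2\mu\Delta}{\tau^3\bar\delta^2}\Big\rfloor+1 .$$

**Algorithm 1: Envelope Descent with Weighted Output**

*Input:* $x_0$, $\lambda$, $\tau$, and a target $\eta\ge\bar\delta$.

1. For $k=0,\dots,K-1$:
   - Apply Lemma 3.1 at $x_k$ to obtain $y$, and set $v_k=\mu(x_k-y)$.
   - If $\|v_k\|\le\eta-(1-\tau)\bar\delta$, stop and return $x_k$.
   - Set $x_{k+1}=x_k-\tau\lambda v_k$.
2. Let $J=\{k:\|v_k\|\le\bar\delta\}$. Return $x_k$, where $k\in J$ is drawn with probability proportional to $\pi_k=\eta^2-(\bar\delta-\|v_k\|)^2$.

All iterates are feasible, because $x_{k+1}=(1-\tau)x_k+\tau y$.

**Theorem 3.1** (Success Probability)**.** *Algorithm 1 is well defined and makes at most*
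$$KT=O\Big(\Big(1+\frac{\mu\Delta}{\tau^3\delta^2}\Big)\frac{M^2}{\tau\delta^2}\Big)$$
*queries. Its output $x$ satisfies $\Pr[\|\nabla\bar f_\lambda(x)\|\le\eta]\ge p(\eta/\bar\delta)$. If $\eta\ge2\bar\delta$, it always stops in Step 1.*

*Proof.* Rescale $f$ so that $\bar\delta=1$. Write $w_k=\nabla\bar f_\lambda(x_k)$ and $s_k=\|v_k\|$. Lemma 3.1 gives $\|v_k-w_k\|\le1-\tau$, so any point returned in Step 1 has $\|w_k\|\le\eta$.

Suppose the algorithm does not stop in Step 1. Then $s_k>\eta-1+\tau\ge\tau$ for all $k$. Let $q_k=\langle w_k,v_k\rangle-\frac\tau2s_k^2$. Summing the inequality in Fact 2.1(c) yields
$$\sum_{k<K}q_k\le\frac{\mu\Delta}{\tau}<\frac{K\tau^2}2.\tag{3.1}$$
Call $k$ *bad* if $\|w_k\|>\eta$. We bound $q_k$ from below in three cases.

- If $k\notin J$, then $s_k>1$. From $\langle w_k,v_k\rangle\ge s_k(s_k-1+\tau)$ we get $q_k\ge\tau/2\ge\tau^2/2$.
- If $k\in J$, the same inequality and $\tau\le s_k\le1$ give $q_k\ge-s_k(1-s_k)+\tau^2/2$.
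- If $k\in J$ is bad, then $2\langle w_k,v_k\rangle\ge\eta^2+s_k^2-(1-\tau)^2$. Hence
$$q_k\ge\frac{\eta^2+s_k^2-1}2+\frac{\tau-\tau^2}2\ge\frac{\pi_k}2-s_k(1-s_k)+\frac{\tau^2}2 .$$

Substituting these bounds into (3.1), we obtain
$$\sum_{k\in J\text{ bad}}\pi_k<\sum_{k\in J}2s_k(1-s_k).\tag{3.2}$$
In particular, $J$ is nonempty. Every $k\in J$ has $\eta-1<s_k\le1$, so $\pi_k>0$ and $\eta<2$. By Lemma 2.1(a), the right side of (3.2) is at most $(1-p(\eta))\sum_{k\in J}\pi_k$. The sampled index is therefore bad with probability at most $1-p(\eta)$. □

**Corollary 3.1** (Near-Stationarity)**.** *Let $r>0$ and $\eta\ge(1+4\tau)\delta$. With $\lambda=\min\{\tau/\rho,\,r/\eta\}$, Algorithm 1 returns an $(r,\eta)$-stationary point with probability at least $p\big(\eta/((1+4\tau)\delta)\big)$.*

*Proof.* We have $\bar\delta\le(1+\tau)(1-\tau)^{-2}\delta\le(1+4\tau)\delta$. Apply Theorem 3.1 and Fact 2.1(a). □

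For a prescribed $\lambda$, Theorem 3.1 certifies an error close to $2\kappa\delta$. One final *ascent* step improves this constant.

**Corollary 3.2** (Certified Moreau Stationarity)**.** *A deterministic algorithm finds $\hat x\in\mathbb R^d$, possibly outside $\mathcal C$, with $\|\nabla\bar f_\lambda(\hat x)\|\le(1+4\tau)(1+\kappa)\delta$. It uses $O\big((1+\mu\Delta/(\tau^4\delta^2))M^2/(\tau\delta^2)\big)$ queries.*

*Proof.* Run Algorithm 1 with Moreau parameter $\tau\lambda$, for which $\bar\delta\le(1+4\tau)\delta$, and with target $2\bar\delta$. It stops at a point $x$ with an estimate $v$ of $w=\nabla\bar f_{\tau\lambda}(x)$ such that $\|v\|\le(1+\tau)\bar\delta$ and $\|v-w\|\le(1-\tau)\bar\delta$. Return $\hat x=x+(1-\tau)\lambda v$.

Let $y=x-\tau\lambda w$. By Fact 2.1(a), $w\in\partial\bar f(y)$, and so $P_\lambda(y+\lambda w)=y$. Moreover,
$$\hat x-y=\lambda v+\tau\lambda(w-v),\qquad \hat x-(y+\lambda w)=(1-\tau)\lambda(v-w).$$
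Since $P_\lambda$ is $\kappa$-Lipschitz and $\kappa\ge1$,
$$\mu\|\hat x-P_\lambda(\hat x)\|\le\|v\|+\big(\tau+(1-\tau)\kappa\big)\|v-w\|\le(1+\kappa)\bar\delta .\qquad\square$$

### 3.3. Exhaustive Querying on Compact Sets.

Here we count queries only, and ignore the cost of computation.

**Proposition 3.1.** *Let $\mathcal C$ be compact, with diameter $D>0$. Each of the following guarantees is attained by a deterministic algorithm with output $\hat x\in\mathcal C$.*

(a) *$\|\nabla\bar f_\lambda(\hat x)\|\le(1+2\tau)\kappa\delta$, using at most $T(1+2D/(\tau\lambda\delta))^d$ queries.*

(b) *$\|\nabla\bar f_\lambda(\hat x)\|\le(4+\tau)\delta$, using finitely many queries.*

*Proof.* (a) Cover $\mathcal C$ by at most $(1+2D/(\tau\lambda\delta))^d$ open balls of radius $\tau\lambda\delta$ with centers $x_i\in\mathcal C$. Let $\{\chi_i\}$ be a subordinate partition of unity. Apply Lemma 3.1 at each $x_i$ to obtain $y_i\in\mathcal C$. By Brouwer's theorem, the map $x\mapsto\sum_i\chi_i(x)y_i$ has a fixed point $\hat x\in\mathcal C$. Whenever $\chi_i(\hat x)>0$,
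$$\|y_i-P_\lambda(\hat x)\|\le(1+\tau)\lambda\kappa\delta+\kappa\tau\lambda\delta .$$
Averaging over $i$ proves the claim.

(b) Query a $(D/n^2)$-net of $\mathcal C$. Choose any $L$-Lipschitz, $\rho$-weakly convex function $f_0$ consistent with the answers, and let $\hat x$ minimize $f_0$ on $\mathcal C$.

Put $y=P_\lambda(\hat x)$, $e=(y-\hat x)/n$, and $z_i=\hat x+ie$. At a net point nearest to $z_i$, the functions $f$ and $f_0$ have subgradients $g_i$ and $g_i^0$ with $\|g_i-g_i^0\|\le2\delta$. Weak convexity and Lipschitz continuity give
$$f(z_{i+1})-f(z_i)\ge\langle g_i,e\rangle-O(n^{-2}),\qquad f_0(z_i)-f_0(z_{i-1})\le\langle g_i^0,e\rangle+O(n^{-2}),$$
with constants depending only on $L,\rho,D$. Sum over $1\le i<n$, and use $f_0(z_{n-1})\ge f_0(\hat x)$ and $|f(z_1)-f(\hat x)|\le LD/n$. This yields the second inequality in
$$\frac\mu2\|y-\hat x\|^2\le f(\hat x)-f(y)\le2\delta\|y-\hat x\|+O(1/n).$$
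The first follows from the definition of $y$. The claim holds for large $n$. □

By taking $\lambda$ and $\tau$ small in (a), we obtain an $(r,\eta)$-stationary point with certainty for any $r>0$ and $\eta>\delta$.

## 4. Lower Bounds

A *smooth instance* consists of a function $f\in C^\infty(\mathbb R^d)$ with $\|\nabla^2f\|\le\rho$, obeying the given bounds $L$ and $\Delta$, and a fixed oracle $\tilde g$ with $\|\tilde g-\nabla f\|\le\delta$. Outputs may lie outside $\mathcal C$.

### 4.1. Unconstrained Problems.

The oracle will report a constant slope, while the objective is a bounded sawtooth with a random phase.

**Lemma 4.1.** *Let $1<t<2$ and $\tau>0$, and take $s,a,b$ from Lemma 2.1(b). There exist $r_0\in(0,1]$ and a smooth $\mathbb Z^2$-periodic function $\psi:\mathbb R^2\to[0,1]$ such that:*

(a) *$\|\nabla\psi-(s,0)\|\le1$ everywhere.*

(b) *If $Z$ is uniform on $[0,1]^2$, then with probability at least $1-p(t)-\tau$, the gradient $\nabla\psi$ is constant on $Z+B_{r_0}$ and equals $(a,b)$ or $(a,-b)$.*

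*Proof.* Write $p=p(t)$. For a positive integer $n$ and $0\le z_1\le1$, define
$$\psi_0(z)=\Big(\min\big\{az_1-b\operatorname{dist}(z_2,\tfrac1n\mathbb Z),\ (1-s)(1-z_1)\big\}\Big)_+ .$$
This function vanishes at $z_1\in\{0,1\}$, so it has a Lipschitz periodic extension with values in $[0,1]$. Almost everywhere, its gradient is $0$, $(s-1,0)$, or $(a,\pm b)$. All these vectors lie in the unit disc centered at $(s,0)$.

Suppose $b/(an)<z_1<1-p$. The first term in the minimum is positive. It is also the smaller term, because
$$az_1<a(1-p)=p(1-s)<(1-s)(1-z_1).$$
Thus the unit square contains finitely many open rectangles, of total area at least $1-p-b/(an)$, on each of which $\nabla\psi_0$ is constant and equals $(a,\pm b)$.

Choose $n$ with $b/(an)\le\tau/2$. Let $\psi$ be the convolution of $\psi_0$ with a smooth probability density supported in $B_{r_0}$. Convexity of the disc gives (a). The event in (b) holds whenever $Z+B_{2r_0}$ lies in one of the rectangles, which proves (b) for small $r_0$. □

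**Theorem 4.1** (Optimality of the Curve)**.** *Fix $r,\rho,\delta,\gamma>0$ and $0<\eta<2\delta$. Let $\mathcal C=\mathbb R^2$ and $L=2\delta$. There is a finite $\Delta$ such that every algorithm, however many queries it makes, has a smooth instance on which its output is $(r,\eta)$-stationary with probability at most $p(\eta/\delta)+\gamma$.*

*Proof.* We choose parameters that also serve in the next theorem. Take $t\in(\max\{1,\eta/\delta\},2)$ with $p(t)\le p(\eta/\delta)+\gamma/2$. Then take $0<\tau\le\min\{\gamma/12,1/10\}$ such that
$$\frac{(1-\tau)(1-2\tau)}{1+2\tau}\,t\delta>\eta.\tag{4.1}$$
Let $\psi$ and $r_0$ be given by Lemma 4.1, and set
$$H=\sup\|\nabla^2\psi\|,\qquad \ell=\max\{r/r_0,\ (H+5)\delta/\rho\},\qquad\Delta=\delta\ell .$$

For $Z$ uniform on $[0,1]^2$, let $f(x)=\delta\ell\,\psi(x/\ell+Z)$ and $\tilde g\equiv(\delta s,0)$. This is a smooth instance for every $Z$. The oracle does not depend on $Z$, so the output $\hat x$ is independent of $Z$.

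By periodicity and Lemma 4.1(b), with probability at least $1-p(t)-\tau$ we have $\|\nabla f\|=t\delta>\eta$ throughout $\hat x+B_r$. Hence, for some value of $Z$, the success probability is at most $p(t)+\tau$. □

### 4.2. Euclidean Balls.

On a ball, a constant oracle leads the algorithm to a good boundary point. We therefore use a slowly turning field whose zeros are hard to find, and align a separate sawtooth with it in each cell of a random grid.

**Theorem 4.2** (Exponential Cost of Amplification)**.** *Fix $r,\rho,\delta,\gamma>0$ and $0<\eta<2\delta$, and let $L=2\delta$. There are $\Delta$, independent of $d$, and radii $R=O(d^3)$ such that the following holds on $\mathcal C=B_R\subset\mathbb R^d$ for all sufficiently large $d$. Every algorithm making at most $e^{c_1d}$ queries has a smooth instance on which its output is $(r,\eta)$-stationary with probability at most $p(\eta/\delta)+\gamma$.*

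*Proof.* Keep $t,\tau,s,\psi,H,\ell,\Delta$ from the preceding proof.

**The cutoff.** For an absolute constant $A\ge1$, there is a smooth function $\chi_0:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$, equals $1$ on $[-\frac12+\frac\tau d,\frac12-\frac\tau d]$, and satisfies $|\chi_0'|\le Ad/\tau$ and $|\chi_0''|\le(Ad/\tau)^2$. Set $m=Ad^{3/2}\ell/\tau^2$ and $\chi(x)=\prod_i\chi_0(x_i/m)$. Then
$$\|\nabla\chi\|\le\tau/\ell,\qquad\|\nabla^2\chi\|\le\tau^2/\ell^2,\qquad r\le\tau m/d.\tag{4.2}$$

**The oracle.** Let $h:[0,1]^d\to[0,1]^d$ be $\Lambda$-Lipschitz in $\ell_\infty$, and let $\Pi$ be the projection onto $[0,1]^d$. Define
$$V(z)=z-h(\Pi z),\qquad U(x)=\frac{V(x/W)}{\max\{c_0,\|V(x/W)\|\}},$$
where
$$W=\frac{(1+\Lambda\sqrt d)\,m\sqrt d}{c_0\tau},\qquad R=\frac{2\sqrt d\,W}{\tau}=O(d^3).$$
The field $U$ has three properties.

1. The map $V$ is $(1+\Lambda\sqrt d)$-Lipschitz, and $U(x)$ is the projection of $V(x/W)/c_0$ onto $B_1$. Hence $U$ varies by at most $\tau$ on any cube of side $m$.
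2. Since $\|V(z)-z\|\le\sqrt d$, we have $\|U(y)-y/R\|\le\tau$ whenever $\|y\|=R$.
3. If $\|U(x)\|<1$, then $z=\Pi(x/W)$ satisfies $\|z-h(z)\|_\infty\le\|V(x/W)\|<c_0$.

Put $\delta'=\delta/(1+2\tau)$ and $\tilde g=\delta'sU$. Each oracle answer requires one evaluation of $h$. By Fact 2.2 and property 3, we can fix $h$ so that the algorithm's output $\hat x$ satisfies
$$\Pr[\|U(\hat x)\|<1]\le\tau.\tag{4.3}$$

**The objective.** Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $m$. Independently, draw $Z$ uniformly from $[0,1]^2$. For a cube $Q$ with center $x_Q$, let $u_Q=U(x_Q)$, and choose orthonormal vectors $e_Q,e_Q'$ with $u_Q=\|u_Q\|e_Q$. For $x\in Q$, define
$$f(x)=\delta'\ell\,\|u_Q\|\,\chi(x-x_Q)\;\psi\Big(\frac{(\langle e_Q,x\rangle,\langle e_Q',x\rangle)}{\ell}+Z\Big).$$
The cutoff makes $f$ smooth on $\mathbb R^d$. By (4.2) and $\|\nabla\psi\|\le2$, we have
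$$0\le f\le\Delta,\qquad\|\nabla f\|\le2\delta,\qquad\|\nabla^2f\|\le(H+5)\delta/\ell\le\rho .$$

By Lemma 4.1(a) and (4.2), the vector $\nabla f(x)/\delta'$ is within $\tau$ of $\|u_Q\|\chi(x-x_Q)\,g$ for some $g\in se_Q+B_1$. This ball contains the origin, so it also contains $\chi(x-x_Q)g$. Therefore $\|\nabla f(x)/\delta'-su_Q\|\le1+\tau$. Property 1 now gives
$$\|\nabla f(x)-\tilde g(x)\|\le(1+2\tau)\delta'=\delta .$$
Thus every choice of the grid and of $Z$ gives a smooth instance with the same oracle. In particular, $\hat x$ is independent of these choices.

**The failure event.** Fix $\hat x$ with $\|U(\hat x)\|=1$, and let $Q$ be its cube. Then $\|u_Q\|\ge1-\tau$. With probability at least $1-4\tau$, the point $\hat x$ is at distance at least $2\tau m/d$ from every face of $Q$. In that case the cutoff equals $1$ on $\hat x+B_r$. Conditionally on such a grid, Lemma 4.1(b) shows that, with probability at least $1-p(t)-\tau$, the gradient of $f$ on $\hat x+B_r$ is a constant vector $g$ with
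$$\|g\|\ge(1-\tau)t\delta',\qquad\langle g,u_Q\rangle\ge0 .$$

It remains to account for the normal cone. If $y\in\hat x+B_r$ and $\|y\|=R$, properties 1 and 2 give $\|y/R-u_Q\|\le2\tau$. Hence $\langle g,y/R\rangle\ge-2\tau\|g\|$. It follows that every $y\in(\hat x+B_r)\cap\mathcal C$ satisfies
$$\operatorname{dist}\big(0,g+N_{\mathcal C}(y)\big)\ge(1-2\tau)\|g\|>\eta,$$
where the last inequality is (4.1).

Together with (4.3), this bounds the average success probability by $p(t)+6\tau\le p(\eta/\delta)+\gamma$. Some choice of the grid and of $Z$ satisfies the same bound. □

### 4.3. A Fixed Moreau Parameter.

By Fact 2.1(a), the preceding theorems also apply to the criterion $\|\nabla\bar f_\lambda\|\le\eta$. For this criterion there is a further obstruction: negative curvature in an unknown direction multiplies a hidden slope by $\kappa$.

**Theorem 4.3** (Moreau Error Floors)**.** *Fix $\lambda,\rho,\delta,\eta>0$ with $\lambda\rho<1$. In each case below, there are positive constants $L,\Delta,R,c_2$, independent of $d$, such that the statement holds for all sufficiently large $d$ and every algorithm making at most $e^{c_2d}$ queries.*

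(a) *Let $\eta<\kappa\delta$ and $\mathcal C=B_R$. Allow the algorithm to output up to $e^{c_2d}$ points. On some smooth instance, the probability that any of them satisfies $\|\nabla\bar f_\lambda\|\le\eta$ is at most $e^{-c_2d}$.*

(b) *Let $\eta<c(\kappa)\delta$ and $\mathcal C=\mathbb R\times B_R\subset\mathbb R^d$. On some smooth instance, the single output $\hat x$ satisfies $\|\nabla\bar f_\lambda(\hat x)\|>\eta$ with probability at least $\zeta$, where $\zeta>0$ is independent of $d$ and of the algorithm.*

*Proof.* Replacing $f$ by $f(\lambda\delta\,\cdot)/(\lambda\delta^2)$, we may assume $\lambda=\delta=1$. We will choose $b,\tau\in(0,1)$ and $\rho'\in(0,\rho)$ below. Write $\kappa'=1/(1-\rho')$.

Let $\phi:\mathbb R\to\mathbb R$ be smooth and bounded, with $|\phi''|\le\rho'$ and
$$\phi(u)=bu-\rho'u^2/2\qquad\text{for }|u|\le\eta+1 .$$
Such a function is obtained by bringing $\phi'$ gradually to zero outside this interval. Set $R=(\eta+\sup|\phi'|)(\eta+1)/\tau$. For a unit vector $\theta$, define the slab $S_\theta=\{x:|\langle\theta,x\rangle|\le\tau\}$. We use two observations.

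First, suppose that $x\in S_\theta$, $y\in B_R$, and $G=x-y$ satisfy
$$\|G\|\le\eta,\qquad G\in\phi'(\langle\theta,y\rangle)\theta+N_{B_R}(y).$$
The normal component is $\nu y$ with $0\le\nu R\le\eta+\sup|\phi'|$. Also $|\langle\theta,y\rangle|\le\eta+1$, so $|\nu\langle\theta,y\rangle|\le\tau$. Hence $\langle\theta,G\rangle\ge b-\rho'\langle\theta,x-G\rangle-\tau$, which gives
$$\langle\theta,G\rangle\ge\kappa'(b-2\tau).\tag{4.4}$$

Second, let $\theta$ be uniform on the unit sphere of $\mathbb R^n$. For fixed $x$ with $\|x\|\le R+\eta$, the spherical cap bound gives
$$\Pr[x\notin S_\theta]\le2\exp\Big(-\frac{n\tau^2}{2(R+\eta)^2}\Big).\tag{4.5}$$
Outputs at distance more than $\eta$ from $\mathcal C$ fail automatically, so we may disregard them. Set $c_2=\tau^2/(6(R+\eta)^2)$.

**Part (a).** Choose $\rho'$ and $\tau$ with $\kappa'(1-3\tau)>\eta$, and let $b=1-\tau$. Define
$$f(x)=\phi(\langle\theta,x\rangle),\qquad \tilde g=\nabla f_0,\qquad f_0(x)=\phi_0(\langle\theta,x\rangle),$$
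where $\phi_0(0)=0$ and $\phi_0'=\operatorname{sign}(\phi')(|\phi'|-1)_+$. This is a smooth instance, and both $f_0$ and $\tilde g$ vanish on $S_\theta$.

Run the algorithm against the zero oracle, independently of $\theta$. By (4.5) and a union bound, all its queries and relevant outputs lie in $S_\theta$ with probability at least $1-e^{-c_2d}$. On this event, the run coincides with the true run.

If an output $x$ then had $\|\nabla\bar f_1(x)\|\le\eta$, applying (4.4) with $y=P_1(x)$ would give $\|\nabla\bar f_1(x)\|\ge\kappa'(1-3\tau)>\eta$, a contradiction. Averaging over $\theta$ proves (a).

**Part (b).** On the disc $(a-1)^2+b^2\le1$, the maximum of $a^2+\kappa^2b^2$ is
$$\max_{|u|\le1}\big\{(1+u)^2+\kappa^2(1-u^2)\big\}=c(\kappa)^2 .$$
By continuity, we can choose $s\in(0,1)$ and $a,b>0$, followed by $\rho'$ and $\tau<b/2$, such that
$$a^2+\kappa'^2(b-2\tau)^2>\eta^2\tag{4.6}$$
and the triangle with vertices $(\frac{s-1}2,0)$, $(a,0)$, $(a,b)$ lies within distance $1-2\tau$ of $(s,0)$.

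Let $w$ be a smooth $1$-periodic function with $\frac{s-1}2\le w'\le a$ and with $w'=a$ on some interval $I$. Let $\chi:\mathbb R\to[0,1]$ be smooth, $1$-periodic, supported in $I+\mathbb Z$, and equal to $1$ on an open subinterval $I'$. Draw $Z$ uniformly from $[0,1]$ and, independently, $\theta$ uniformly from the unit sphere of $\mathbb R^{d-1}$. Define
$$f(x_1,x')=\ell\,w(x_1/\ell+Z)+\chi(x_1/\ell+Z)\,\phi(\langle\theta,x'\rangle).$$

This function is bounded and Lipschitz, and $\|\nabla^2f\|\le\rho'+O(1/\ell)$. If $x'\in S_\theta$, then $\nabla f$ is within $\tau+O(1/\ell)$ of $(w',\chi b\,\theta)$, and $(w',\chi b)$ lies in the triangle above. For a large constant $\ell\ge4\eta/|I'|$, we therefore obtain a smooth instance by answering $(s,0)$ when $x'\in S_\theta$ and $\nabla f$ otherwise.

Run the algorithm against the constant oracle $(s,0)$. By (4.5), with probability $1-o(1)$ this run coincides with the true run, and its output $\hat x$, if relevant, has $\hat x'\in S_\theta$. The output of the simulated run is independent of $Z$. So, with probability at least $|I'|/2$, we have $x_1/\ell+Z\in I'+\mathbb Z$ whenever $|x_1-\hat x_1|\le\eta$. In that region, $f$ equals $ax_1+\phi(\langle\theta,x'\rangle)$ plus a constant.

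Suppose both events occur and $G=\nabla\bar f_1(\hat x)$ has norm at most $\eta$. Then $G_1=a$, and (4.4) applies to the remaining coordinates of $G$. This contradicts (4.6). Averaging proves (b) with $\zeta=|I'|/4$. □

**Outlier-robust optimization.** Two of our oracles are gradient fields. Their lower bounds therefore extend to algorithms that work directly with contaminated samples.

**Corollary 4.1.** *Suppose the data are $N$ independent sample functions with mean $f$ and gradient covariance at most $\sigma^2I$. An adversary inspects them and replaces at most $\varepsilon N$, where $0<\varepsilon<1/2$. Let $\delta=\sigma\sqrt\varepsilon$. After adding $e^{-N\varepsilon^4/2}$ to the bounds on the success probability:*

- *Theorem 4.1 holds for algorithms that see the resulting functions in full.*
- *Theorem 4.3(a) holds for algorithms that access these functions only through their values and gradients at no more than $e^{c_2d}$ points of $\mathcal C$.*

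*Proof.* In both constructions $\tilde g=\nabla f_0$, with $f_0(x)=\delta sx_1$ in Theorem 4.1. Put $\varepsilon'=\varepsilon/(1+\varepsilon)$. Let a clean sample equal $f_0+(f-f_0)/\varepsilon'$ with probability $\varepsilon'$, and $f_0$ otherwise. Its mean is $f$, and its gradient covariance has norm at most $\delta^2(1-\varepsilon')/\varepsilon'=\sigma^2$.

By Hoeffding's inequality, at most $\varepsilon N$ samples are of the first kind, except with probability $e^{-2N(\varepsilon-\varepsilon')^2}\le e^{-N\varepsilon^4/2}$. The adversary replaces them by $f_0$. In Theorem 4.1, $f_0$ is independent of $Z$. In Theorem 4.3(a), $f_0$ and its gradient vanish on $S_\theta$. Both proofs then apply unchanged. □

## 5. Conclusion

We determined the optimal success probability for finding nearly stationary points of Lipschitz, weakly convex functions from adversarially inexact subgradients. Below $2\delta$, confidence cannot be raised beyond this curve for unconstrained problems, and raising it on large Euclidean balls costs exponentially many queries. We also showed that the Moreau error floor of [10] is exact for methods making subexponentially many queries, and we reduced the cost of certification.

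Two questions remain open. For fixed $\lambda$, we only place the certified Moreau floor between $c(\kappa)\delta$ and $(1+\kappa)\delta$; at $\lambda=1/(2\rho)$, this is the interval $[4\delta/\sqrt3,\,3\delta]$. Also, our matching bounds concern the oracle model. The exact constants under sample contamination, for which Corollary 4.1 gives lower bounds, are not determined here.
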